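\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,booktabs,tabularx,hyperref}
\setlist{leftmargin=*,topsep=2pt,itemsep=2pt}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\X}{\mathcal X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Df}[2]{D_\Phi(#1\Vert #2)}
\DeclareMathOperator{\conv}{conv}

\title{Turning and Twisting Obstructions to Mirror Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Additive Bregman decompositions of excess loss rest on a Pythagorean inequality. On a compact feasible set, that inequality holds exactly when the mirror map $\nabla\Phi$ sends the set to a convex one. Yi suggests handling nonconvex constraints by picking $\Phi$ accordingly. We determine when this is possible for smooth two-parameter families in any ambient dimension. For a planar domain, let $\omega$ be the largest angle through which the boundary normal turns backward. A suitable smooth potential with positive definite Hessian exists if and only if
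\[
\omega<\pi\quad\text{and the domain has a \emph{hub}},
\]
a point from which two or three admissible rays leave in balanced directions. The first condition is a known obstruction in optimal transport. The second is automatic when $\omega\le\pi/2$, and this constant is sharp: there are saw-blade domains with $\omega$ arbitrarily close to $\pi/2$ that no Legendre potential makes convex. The criterion also characterizes the planar targets of optimal transport diffeomorphisms from convex sources.
\end{abstract}

\paragraph{Standing convention.}
Feasible sets are nonempty and compact, and ``smooth'' means $C^\infty$.

\section{Introduction}
\paragraph{Motivation.}
Yi~\cite{Yi} bounds the excess loss of a constrained decision system from below by a latency term, an order term, and an interaction term. For nonconvex constraints a penalty $\Delta_{\mathrm{ncx}}$ is subtracted, and it can make the bound vacuous. Section~8.5 of~\cite{Yi} briefly offers a way out: the penalty disappears if the sets are convex in mirror coordinates, so the user should select a potential that suits the problem. Whether such a potential exists is not discussed. The freedom is considerable, since every Bregman loss elicits the same ideal mean forecast.

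\paragraph{Scope.}
We give a complete answer for a smooth feasible set of intrinsic dimension one or two and smooth potentials with positive definite Hessian. In the plane, arbitrary Legendre potentials can help only in the equality cases of our criterion. For higher intrinsic dimension, and for several sets at once, we give a reduction and a sufficient condition.

\paragraph{Goal.}
We want to decide, from the shape of a constraint alone, whether some Bregman loss removes its nonconvexity penalty.

\paragraph{Contributions.}
\begin{itemize}
\item An \emph{exact geometric criterion}, with a construction of the potential (Theorem~\ref{thm:main}).
\item \emph{Sharp thresholds}: a potential always exists for $\omega\le\pi/2$, and may fail to exist just beyond that value (Theorem~\ref{thm:thresholds} and Proposition~\ref{prop:saw}).
\item A \emph{reduction} from ambient to intrinsic dimension (Theorem~\ref{thm:reduction}).
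\item A \emph{complete list of obstructions} to planar optimal transport diffeomorphisms when the convex source and the densities are free (Corollary~\ref{cor:ot}).
\end{itemize}

\section{Setup: Losses, Potentials, and Alignment}
Let $\Phi$ be a Legendre function on $\R^d$, and let $\X$ be the interior of its domain. Then $\nabla\Phi$ is a strictly monotone homeomorphism from $\X$ onto an open convex set, with inverse $\nabla\Phi^*$ \cite[Theorem~26.5]{Rock}. For any differentiable $f$, convex or not, write
\[
D_f(p\Vert q)=f(p)-f(q)-\ip{\nabla f(q)}{p-q}.
\]
As in~\cite{Yi}, the excess loss of a forecast $q$ against the ideal $p$ is $\Df pq$, and projections minimize over the second argument. In the mirror coordinate $\theta=\nabla\Phi(q)$,
\begin{equation}\label{eq:dual}
\Df pq=\Phi(p)+\Phi^*(\theta)-\ip p\theta,\qquad \nabla_\theta\,\Df pq=q-p .
\end{equation}

\begin{definition}[Alignment]
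The potential $\Phi$ \emph{aligns} a set $C\subset\X$ if $\nabla\Phi(C)$ is convex. It is \emph{regular} if it is smooth with positive definite Hessian on $\X$. A set is \emph{alignable} if some regular potential aligns it.
\end{definition}

Being aligned by $\Phi$ is called $\Phi$-geodesic convexity in~\cite{Yi}. Smooth strongly convex functions on $\R^d$ are regular, and so are conjugates of regular potentials.

\section{Constraints as Planar Domains}
A \emph{domain} is a compact set $C\subset\R^2$ bounded by a smooth simple closed curve. An aligned set is homeomorphic to a convex set, so we lose nothing by excluding holes. We write $C^\circ$ for the interior, $e(a)=(\cos a,\sin a)$, and $v^\perp$ for $v$ rotated counterclockwise by $\pi/2$.

Let $x(s)$, $s\in\R$, traverse $\partial C$ counterclockwise at unit speed with period $\ell$, and put $\T=\R/\ell\mathbb Z$. The outer normal is $e(\nu(s))$ for a smooth function $\nu$ satisfying
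\[
x'(s)=e(\nu(s))^\perp,\qquad \nu(s+\ell)=\nu(s)+2\pi .
\]

\begin{definition}[Backward turning]
Set
\[
\omega=\max_{s\le t}\big(\nu(s)-\nu(t)\big),\qquad
\alpha_-(s)=\max_{t\le s}\nu(t)-\frac\pi2,\qquad
\alpha_+(s)=\min_{t\ge s}\nu(t)+\frac\pi2 .
\]
\end{definition}

Thus $-\omega$ is the least total curvature of a boundary arc, and $\omega=0$ means that $C$ is convex. The functions $\alpha_\pm$ are continuous and nondecreasing, they gain $2\pi$ per period, and $\min(\alpha_+-\alpha_-)=\pi-\omega$.

\begin{definition}[Exits and hubs]
An \emph{exit} from $z\in C^\circ$ is a pair $(s,\beta)\in\R^2$ such that the ray from $z$ in direction $e(\beta)$ first meets $\partial C$ at $x(s)$, and
\begin{equation}\label{eq:exit}
\alpha_-(s)<\beta<\alpha_+(s).
\end{equation}
A \emph{weak exit} is defined with non-strict inequalities. Let $E(z)$ be the set of directions $e(\beta)$ of exits from $z$. We call $z$ a \emph{hub} if $0\in\conv E(z)$.
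\end{definition}

\paragraph{Basic properties.}
Condition~\eqref{eq:exit} implies $|\beta-\nu(s)|<\pi/2$, so an exit crosses the boundary transversally. The first hitting point therefore moves continuously under small changes of $z$ and $\beta$. Hence \emph{exits are stable}: the relation $e(\beta)\in E(z)$ is open in $(z,\beta)$.

To picture~\eqref{eq:exit}, attach a needle to $C$ along the ray. Its two sides have normal angles $\beta\mp\pi/2$, and~\eqref{eq:exit} says that the needle creates no backward turn of $\pi$ or more.

\section{Geometric Preliminaries}
The first lemma is standard. It explains why alignment is the relevant property.

\begin{lemma}[Pythagorean inequality]\label{lem:pyth}
A Legendre potential $\Phi$ aligns $C\subset\X$ if and only if for every $p\in\X$ there is $a\in C$ with
\begin{equation}\label{eq:pyth}
\Df pq\ge\Df pa+\Df aq\qquad\text{for all }q\in C .
\end{equation}
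\end{lemma}
\begin{proof}
The left side minus the right side equals $\ip{p-a}{\nabla\Phi(a)-\nabla\Phi(q)}$. If $K=\nabla\Phi(C)$ is convex, this is nonnegative when $a$ is the projection of $p$, by~\eqref{eq:dual} and first-order optimality. Conversely, take any point $\nabla\Phi(p)$ of $\conv K$. Averaging over $q$ gives $\ip{p-a}{\nabla\Phi(a)-\nabla\Phi(p)}\ge0$. Strict monotonicity forces $p=a\in C$.
\end{proof}

In particular, ordinary convexity of $C$, the hypothesis of \cite[Lemma~2]{Yi}, does not suffice for a general $\Phi$.

The next lemma is a variant of known extension results. The gluing by mollification follows~\cite{Ghomi,Yan}.

\begin{lemma}[Extension]\label{lem:ext}
Let $f$ be smooth near a compact set $M\subset\R^d$. Suppose that $\nabla^2f\succ0$ on $M$ and that $D_f(p\Vert q)>0$ for distinct $p,q\in M$. Then some smooth strongly convex function on $\R^d$ agrees with $f$ near $M$.
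\end{lemma}
\begin{proof}
There are $c>0$ and a compact neighborhood $N$ of $M$ with $D_f(p\Vert q)\ge c|p-q|^2$ on $N\times N$. This follows from Taylor's formula for close pairs and from compactness for the remaining pairs. Put
\[
F(p)=\max_{q\in N}\big\{f(q)+\ip{\nabla f(q)}{p-q}+c|p-q|^2\big\}.
\]
Then $F=f$ on $N$, and $F-c|\cdot|^2$ is convex. The mollifications $F_\epsilon$ therefore satisfy $\nabla^2F_\epsilon\succeq2cI$. Take a smooth cutoff $\chi$ supported in the interior of $N$ and equal to $1$ near $M$. On its support $F_\epsilon\to f$ in $C^2$. For small $\epsilon$, the function $F_\epsilon+\chi(f-F_\epsilon)$ has Hessian at least $cI$.
\end{proof}

A \emph{guide} for a domain is a smooth function $\alpha$ with
\[
\alpha'>0,\qquad\alpha(s+\ell)=\alpha(s)+2\pi,\qquad\alpha_-<\alpha<\alpha_+ .
\]
Given a guide, we write $n=e(\alpha)$ and $\tau=n^\perp$. Note that $\ip\tau{x'}=\cos(\alpha-\nu)>0$. The following lemma is a smooth form of classical facts about close-to-convex domains~\cite{Kaplan,Lew}.

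\begin{lemma}[Guides]\label{lem:guide}
Suppose $\omega<\pi$.
\begin{enumerate}[label=(\roman*)]
\item Let $s_1<\dots<s_k<s_1+\ell$ and $\beta_1<\dots<\beta_k<\beta_1+2\pi$, where each $(s_j,\beta_j)$ satisfies~\eqref{eq:exit}. Then there is a guide with $\alpha(s_j)=\beta_j$. Its germ at $s_j$ can be any smooth germ with this value and positive derivative.
\item For every guide and every $s$, the open ray $\{x(s)+rn(s):r>0\}$ misses $C$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Extend the data periodically and let $b$ be their piecewise linear interpolant. For small $\epsilon$, the pointwise median $a$ of $\alpha_-+\epsilon$, $b$ and $\alpha_+-\epsilon$ is continuous and nondecreasing. It interpolates the data and lies strictly between $\alpha_-$ and $\alpha_+$. Replace $a$ by $(1-\epsilon')a+\epsilon'b$ with $\epsilon'$ small, and then by a fine piecewise linear interpolant whose nodes include the $s_j$. All slopes are now positive. Round the corners and insert the prescribed germs on short intervals.

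(ii) The map $P(r,s)=x(s)+rn(s)$ on $[0,R]\times\T$ has Jacobian $\cos(\alpha-\nu)+r\alpha'>0$. Let $p\in C^\circ$. For large $R$ both boundary curves wind once around $p$, so $P$ has degree zero at $p$. Every preimage counts positively, so there is none. Since $P$ is an open map on $\{r>0\}$, the open rays also miss $\partial C$.
\end{proof}

\section{Main Result: The Hub Criterion}
\begin{theorem}[Hub criterion]\label{thm:main}
For a domain $C$ the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $C$ is alignable.
\item $\omega<\pi$, and every interior point has an exit.
\item $\omega<\pi$, and $C$ has a hub.
\item There is a smooth strongly convex $\Phi:\R^2\to\R$ such that $\nabla\Phi(C)$ is convex with positively curved boundary.
\end{enumerate}
Moreover, if an arbitrary Legendre potential aligns $C$, then $\omega\le\pi$ and every interior point has a weak exit.
\end{theorem}

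\begin{proof}
Clearly (d) implies (a). The construction that gives (c)$\Rightarrow$(d) is in Section~\ref{sec:proofs}.

\emph{The last assertion, and (a)$\Rightarrow$(b).}
Let $K=\nabla\Phi(C)$ be convex. The maps $(1-u)\,\mathrm{id}+u\nabla\Phi$, $0\le u\le1$, are strictly monotone and hence injective. So $\theta(s)=\nabla\Phi(x(s))$ traverses $\partial K$ counterclockwise. The angles of the outer normals of $K$ at $\theta(s)$ form an interval $N(s)$. Choose these intervals so that $N$ is nondecreasing and has connected graph.

Let $a\in N(s)$. No point $y=x(s)+re(a)$ with $r>0$ lies in $C$, because strict monotonicity would give $\ip{\nabla\Phi(y)-\theta(s)}{e(a)}>0$. Hence $\cos(a-\nu(s))\ge0$. By connectedness, after one shift of $N$ by a multiple of $2\pi$ we have
\[
|a-\nu(s)|\le\pi/2\qquad\text{for all $s$ and all }a\in N(s).
\]
If $\Phi$ is regular, the inequality is strict: $e(a)$ is orthogonal to $\nabla^2\Phi\,x'(s)$, so it is not parallel to $x'(s)$. Monotonicity of $N$ now gives
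\begin{equation}\label{eq:band}
\alpha_-(s)\le a\le\alpha_+(s)\qquad\text{for }a\in N(s),
\end{equation}
with strict inequalities in the regular case. Thus $\omega\le\pi$, and $\omega<\pi$ in the regular case.

Fix $z\in C^\circ$ and choose $s$ to minimize $\Df z{x(s)}$. The function $\Df z\cdot$ increases strictly along rays from $z$. Indeed, with $k(r)=\Phi(z+rv)$ we have $\Df z{z+rv}=\int_0^r(k'(r)-k'(u))\,du$. Therefore
\[
B=\{q\in\X:\Df zq<\Df z{x(s)}\}
\]
is star-shaped about $z$ and contains $[z,x(s))$. It misses $\partial C$, so $B\subset C^\circ$. By~\eqref{eq:dual}, every $v$ with $\ip v{x(s)-z}<0$ points from $\theta(s)$ into $\nabla\Phi(B)\subset K$. It follows that for $a\in N(s)$ the normal $e(a)$ is a positive multiple of $x(s)-z$. By~\eqref{eq:band}, $(s,a)$ is a weak exit from $z$, and it is an exit in the regular case.

\emph{(b)$\Rightarrow$(c).}
We use the selection argument of Browder~\cite{Browder}. By stability of exits, a partition of unity gives a continuous vector field $v$ on $C^\circ$ with $v(z)\in\conv E(z)$. Suppose there is no hub. Then $v$ never vanishes, so it has winding number zero along every loop in the simply connected set $C^\circ$.

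Take a guide and consider the loop $y(s)=x(s)-r_0n(s)$. For small $r_0>0$, transversality gives $[y(s),x(s))\subset C^\circ$ for all $s$, so $n(s)\in E(y(s))$. The straight homotopy from $v(y(s))$ to $n(s)$ stays in $\conv E(y(s))$ and therefore avoids $0$. But $n$ has winding number one, a contradiction.
\end{proof}

\begin{remark}[Interpretation]
The construction is suggested by a familiar analogy between convex potentials and webs under tension (see, e.g.,~\cite{Milton}). The cofactor matrix of $\nabla^2\Phi$ is a tensile stress in $C$. Alignment means that the boundary load holding this stress rotates monotonically. The bound $\omega<\pi$ provides such directions, and a hub allows the load to be balanced without making the domain spin.
\end{remark}

\section{When Does a Hub Exist?}
\begin{theorem}[Sharp thresholds]\label{thm:thresholds}
Let $C$ be a domain.
\begin{enumerate}[label=(\roman*)]
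\item If $\omega\le\pi/2$, then $C$ is alignable. No larger constant has this property, even if all Legendre potentials are allowed.
\item If $C$ has an axis of symmetry, then it is alignable if and only if $\omega<\pi$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $z\in C^\circ$ and let $x(s)$ be a nearest boundary point in the Euclidean distance. The ray from $z$ in direction $e(\nu(s))$ first meets $\partial C$ at $x(s)$. Since $\omega\le\pi/2$, we have $\alpha_-(s)\le\nu(s)\le\alpha_+(s)$. If both inequalities are strict, this ray is an exit.

Suppose $\alpha_-(s)=\nu(s)$. Then $\max_{t\le s}\nu(t)>\nu(s)$, so $\alpha_-$ is constant near $s$. Also $\alpha_+\ge\alpha_-+\pi/2$. A slight counterclockwise rotation of the ray therefore gives an exit. The case $\alpha_+(s)=\nu(s)$ is symmetric. Thus condition~(b) holds. Sharpness is Proposition~\ref{prop:saw} below.

(ii) The reflection acts on $\T$ as an orientation-reversing isometry, so it has exactly two fixed points. The axis crosses $\partial C$ orthogonally at these points and meets it nowhere else, so the open chord between them lies in $C^\circ$. At a fixed point $s_0$ we have $\nu(s_0-u)+\nu(s_0+u)=2\nu(s_0)$. For $u\ge0$ this gives
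\[
\nu(s_0-u)-\nu(s_0)=\nu(s_0)-\nu(s_0+u)\le\omega/2 .
\]
If $\omega<\pi$, then $\alpha_-(s_0)<\nu(s_0)<\alpha_+(s_0)$. The midpoint of the chord has two opposite exits, so it is a hub.
\end{proof}

For example, the symmetric domains with polar boundary $r=2+\cos(N\varphi)$ are all alignable, and their backward turning tends to $\pi$. So the constant $\pi$ in Theorem~\ref{thm:main} cannot be lowered.

\section{Extensions Beyond the Plane}
\subsection{Low-Dimensional Families}
\begin{theorem}[Reduction to intrinsic dimension]\label{thm:reduction}
Let $M\subset\R^d$ be a compact smooth $k$-dimensional submanifold with boundary. Then $M$ is alignable if and only if some linear map $A:\R^d\to\R^k$ sends $M$ diffeomorphically onto an alignable subset of $\R^k$.
\end{theorem}
\begin{proof}
Let a regular $\Phi$ align $M$. The convex set $\nabla\Phi(M)$ has dimension $k$. Write it as $\theta_0+A^\top K$, where $A$ has rank $k$ and $K\subset\R^k$ is convex. Near $K$, the function $\Psi(\xi)=\Phi^*(\theta_0+A^\top\xi)$ has positive definite Hessian, and $\nabla\Psi(\xi)=A\nabla\Phi^*(\theta_0+A^\top\xi)$. Extend $\Psi$ by Lemma~\ref{lem:ext}. Then $A$ sends $M$ diffeomorphically onto $\nabla\Psi(K)$, which $\Psi^*$ aligns.

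For the converse, note that alignability is invariant under linear changes of coordinates. So we may assume $M=\{(y,g(y)):y\in C\}$, where $g$ is smooth near $C$ and a regular $\Psi$ aligns $C$. Put $f(y,w)=\Psi(y)+\frac12|w-g(y)|^2$. On $M$ the Hessian of $f$ is positive definite, $\nabla f=(\nabla\Psi(y),0)$, and $D_f$ equals the $\Psi$-divergence of the first coordinates. Apply Lemma~\ref{lem:ext}.
\end{proof}

Thus an arc is alignable exactly when some linear functional has nonvanishing derivative along it. A surface is alignable exactly when it projects diffeomorphically onto a domain with $\omega<\pi$ and a hub.

\subsection{Several Constraints with a Common Center}
The decomposition of~\cite{Yi} uses one potential for both an order set $\mathcal C_\varepsilon$ and a latency set $\mathcal C_\lambda$. Here is an elementary sufficient condition.

\begin{proposition}[Common center]\label{prop:star}
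Let $C_i=\{ru:|u|=1,\ 0\le r\le r_i(u)\}\subset\R^d$ for $i=1,\dots,m$, where the $r_i$ are smooth and positive. Then one regular potential aligns all the $C_i$.
\end{proposition}
\begin{proof}
Let $\zeta$ be smooth and nondecreasing, with $\zeta=0$ near $0$ and $\zeta=1$ on the range of every $r_i$. Put $\Phi(q)=\frac12|q|^2+\Lambda\int_0^{|q|}\zeta$. Then $\nabla\Phi(C_i)$ has radial function $\Lambda+r_i$. After scaling by $1/\Lambda$, its boundary converges in $C^2$ to the unit sphere. It is therefore convex for large $\Lambda$.
\end{proof}

If $\mathcal C_\varepsilon$ and $\mathcal C_\lambda$ have this form, two applications of Lemma~\ref{lem:pyth} give Yi's three-term bound with $\Delta_{\mathrm{ncx}}=0$ for every ideal forecast.

\section{Relation to Classical Criteria}
\paragraph{Close-to-convex domains.}
The condition $\omega<\pi$ is the boundary form of Kaplan's criterion for close-to-convexity~\cite{Kaplan}. A close-to-convex domain is the image of a convex one under a holomorphic map whose derivative has positive real part, and such a map is monotone. The hub is the additional requirement for the monotone map to be a gradient.

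\paragraph{Optimal transport.}
Brenier's theorem~\cite{Brenier} states that a map transporting one compactly supported density to another is optimal for quadratic cost exactly when it is, almost everywhere, the gradient of a convex function.

\begin{corollary}\label{cor:ot}
A domain $C$ has $\omega<\pi$ and a hub if and only if there are a convex domain $K$ and smooth positive probability densities on $K$ and $C$ whose optimal map $K\to C$ is a smooth diffeomorphism up to the boundary.
\end{corollary}
\begin{proof}
Given $\Phi$ as in (d), push the uniform distribution on $C$ forward by $\nabla\Phi$. The optimal map back to $C$ is $\nabla\Phi^*$. Conversely, an optimal diffeomorphism is $\nabla\Psi$ with $\nabla^2\Psi\succ0$ on $K$. Extend $\Psi$ by Lemma~\ref{lem:ext}. Then $\Psi^*$ aligns $C$.
\end{proof}

\section{Related Work}
\paragraph{Projections for a fixed potential.}
Bauschke, Wang, Ye and Yuan~\cite{BWYY} relate uniqueness of Bregman projections to convexity. They treat projections in the second argument through the conjugate potential, and exhibit a nonconvex set on which these are unique. Both that work and~\cite{Yi} start from a given potential, whereas we start from the set.

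\paragraph{Obstructions to smooth transport.}
The closest results are due to Wolfson~\cite{Wolfson} and Urbas~\cite{Urbas}. For a convex source, they exclude an optimal diffeomorphism when $\omega\ge\pi$. Chodosh, Jain, Lindsey, Panchev and Rubinstein~\cite{CJLPR} reprove this by comparing tangent directions, and obtain an interior discontinuity when $\omega>\pi$. Our derivation of $\omega<\pi$ is their comparison. They also show that the condition is not necessary for discontinuity when the source and densities are prescribed. More recently, McCann and Rakshit~\cite{MR} identify the discontinuity set of a given planar transport problem, and Rakshit and Sen~\cite{RS} exhibit smooth transport onto targets with very negative boundary curvature.

\paragraph{Positioning.}
To our knowledge, the hub obstruction, the converse, and the threshold $\pi/2$ are new. Table~\ref{tab:pos} gives the comparison.

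\begin{table}[ht]
\centering\small
\caption{Is a domain the image of a convex set under the gradient of a regular potential?}\label{tab:pos}
\begin{tabularx}{\linewidth}{lXX}
\toprule
\textbf{Backward turning}&\textbf{Curvature criterion \cite{Wolfson,Urbas,CJLPR}}&\textbf{This paper}\\
\midrule
$0<\omega\le\pi/2$&No conclusion&Always\\
$\pi/2<\omega<\pi$&No conclusion&Exactly when there is a hub\\
$\omega\ge\pi$&Never&Never\\
\bottomrule
\end{tabularx}
\end{table}

\section{Worked Example: A Saw Blade}
Take a disk with many small teeth, all overhanging slightly in the same rotational direction. Each tooth tilts the admissible directions away from the radius, so no ray from the center is an exit.

\begin{proposition}\label{prop:saw}
For each $\epsilon\in(0,\pi/4)$ there are domains $C_N$ converging to the unit disk in Hausdorff distance, with $\omega(C_N)\to\pi/2+2\epsilon$, such that for large $N$ no Legendre potential aligns $C_N$.
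\end{proposition}
\begin{proof}
Identify $\R^2$ with $\mathbb C$. Let $\gamma$ be smooth and $1$-periodic with range $[-\epsilon,\pi/2+\epsilon]$. Since $\sin\gamma$ takes both signs, there is a smooth positive $1$-periodic $v$ with $\int_0^1v\sin\gamma=0$. The values $e^{i\gamma}$ lie in a sector of opening less than $\pi$ that contains $1$. So $\int_0^1ve^{i\gamma}$ is a positive number, and we scale $v$ to make it $1$.

The curve $c(s)=i\int_0^sve^{i\gamma}$ satisfies $c(s+1)=c(s)+i$. It is injective because its derivative stays in an open half-plane. Hence
\[
x(s)=\exp\big(2\pi c(s)/N\big),\qquad s\in\R/N\mathbb Z,
\]
is a smooth simple closed curve winding once counterclockwise around $0$. Let $C_N$ be the domain it bounds. Since $c(s)-is$ is bounded, $|x|\to1$ uniformly.

Our definitions do not depend on the parametrization, so we may keep this one. The polar angle and the normal angle are
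\[
\varphi(s)=\frac{2\pi}N\operatorname{Im}c(s)=\frac{2\pi s}N+O(1/N),\qquad\nu(s)=\varphi(s)+\gamma(s),
\]
uniformly in $s$. This gives $\omega(C_N)=\pi/2+2\epsilon+O(1/N)$.

Every interval $[s-1,s]$ contains a maximum point of $\gamma$. For large $N$ we therefore have
\[
\alpha_-(s)\ge\varphi(s)+\epsilon-O(1/N)>\varphi(s)\qquad\text{for all }s.
\]
A weak exit $(s,\beta)$ from $0$ would have $\beta\equiv\varphi(s)\pmod{2\pi}$ and $|\beta-\nu(s)|\le\pi/2$. This forces $\beta=\varphi(s)<\alpha_-(s)$, which is impossible. The last assertion of Theorem~\ref{thm:main} completes the proof.
\end{proof}

By Lemma~\ref{lem:pyth}, for every Legendre loss the Pythagorean inequality fails on such a $C_N$ at some ideal forecast.

\section{Proof Details}\label{sec:proofs}
It remains to build a potential from a hub. The curve $\nabla F(x(s))$ is orthogonal to $n(s)$ exactly when
\[
(TF)(s):=\ip{\nabla^2F(x(s))\,x'(s)}{n(s)}=0 .
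\]
This equation is linear in $F$. We first solve it on arcs where the guide turns by less than $\pi$. We then use the hub to join three such solutions.

\begin{lemma}[Solving on a sector]\label{lem:sector}
Fix a guide. Let $J\subset\T$ be a compact arc on which $\ip wn>0$ for some fixed vector $w$. Then there is a smooth strongly convex $F$ on $\R^2$ with $TF=0$ on $J$.
\end{lemma}
\begin{proof}
Call $\eta(s)=\ip w{x(s)}$ the \emph{height}. We cancel $TF$ from the top down by adding convex ridge functions. Each correction creates new errors only at lower heights.

\emph{Local step.}
Fix $s_0\in J$. Choose an open interval $V\ni s_0$ on which $\ip{\tau(s_0)}{x'}$ is bounded below by a positive constant. By Lemma~\ref{lem:guide}(ii), any point $x(t)$ with $t\notin V$ on the line $x(s_0)+\R n(s_0)$ has the form $x(s_0)-rn(s_0)$ with $r>0$. By compactness, all such points have height at most $\eta(s_0)-3\delta$ for some $\delta>0$. Hence $\ip{\tau(s_0)}{x(t)-x(s_0)}$ is bounded away from zero on the compact set $\{t\notin V:\eta(t)\ge\eta(s_0)-2\delta\}$.

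Put $m_\pm=\tau(s_0)\pm\epsilon n(s_0)$. Take $\epsilon>0$ small, and then take a small open interval $I\subset V$ around $s_0$. We obtain:
\begin{enumerate}[label=(\Alph*)]
\item $\ip{m_\pm}{x'}>0$ on $V$, and $\pm\ip{m_\pm}n>0$ on $I$;
\item if $s\in I$, $t\notin V$ and $\ip{m_\pm}{x(t)}=\ip{m_\pm}{x(s)}$, then $\eta(t)\le\eta(s)-\delta$.
\end{enumerate}
A ridge function $R(q)=\psi(\ip{m_\pm}q)$ has
\[
TR=\psi''(\ip{m_\pm}x)\,\ip{m_\pm}{x'}\,\ip{m_\pm}n .
\]
Let $k\ge0$ be smooth with compact support in $I$. By (A), $\ip{m_\pm}x$ is a coordinate on $V$. So we may define a smooth $\psi''\ge0$ by
\[
\psi''(\ip{m_\pm}{x(s)})=\frac{k(s)}{|\ip{m_\pm}{x'(s)}\ip{m_\pm}{n(s)}|}\qquad(s\in I),
\]
with $\psi''=0$ elsewhere. Then $R$ is smooth and convex, and $TR=\pm k+u$ with $u=0$ on $V$. By (B), if $k$ vanishes at heights above $Y$, then $u$ vanishes at heights above $Y-\delta$.

\emph{Iteration.}
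Cover $J$ by finitely many such intervals $I_i$, and let $\delta$ be the least of their constants. Choose smooth $\chi_i$ with compact support in $I_i$ and $\sum_i\chi_i=1$ on $J$.

Suppose $F$ is smooth and strongly convex, and $TF=u$ on $J$, where $u$ is smooth on $\T$ and vanishes at heights above $Y$. Write $-\chi_iu=k_i^+-k_i^-$, where $k_i^\pm\ge0$ are smooth with compact support in $I_i\cap\{\eta<Y+\delta/2\}$. (Take $k_i^-$ to be a large bump.) Add the corresponding ridge functions to $F$. The sum $\widetilde F$ is smooth and strongly convex. On $J$ it satisfies $T\widetilde F=\widetilde u$, where $\widetilde u$ is smooth on $\T$ and vanishes at heights above $Y-\delta/2$.

Start from $F(q)=|q|^2/2$ and $Y=\max\eta$. After finitely many steps $Y<\min\eta$, and the error is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, (c)$\Rightarrow$(d)]
Translate the hub to the origin.

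\emph{Step 1: three ordered exits.}
By Carath\'eodory's theorem, either three exit directions contain $0$ in the interior of their convex hull, or two are opposite. In the second case, stability lets us replace one of the two by a nearby direction on each side of it. So there are exits $(s_j,\beta_j)$, $j=1,2,3$, with distinct directions, and weights $c_j>0$, such that
\begin{equation}\label{eq:balance}
\sum_jc_je(\beta_j)=0 .
\end{equation}
Relabel the exits and shift them by multiples of $(\ell,2\pi)$ so that $s_1<s_2<s_3<s_4:=s_1+\ell$. Put $\beta_4=\beta_1+2\pi$.

Apply Lemma~\ref{lem:guide} to each exit separately. It shows that the whole ray $\R_+e(\beta_j)$ meets $\partial C$ only at $x(s_j)$. Let $\varphi(s)$ be the smooth polar angle of $x(s)$ with $\varphi(s_1)=\beta_1$. It gains $2\pi$ per period and takes each value $\varphi(s_j)$ only once. Hence $\varphi<\varphi(s_j)$ before $s_j$, and $\varphi>\varphi(s_j)$ after $s_j$. Transversality gives $\varphi'(s_j)>0$.

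By~\eqref{eq:balance}, the gaps $\varphi(s_{j+1})-\varphi(s_j)$ lie in $(0,\pi)$. The differences $\beta_{j+1}-\beta_j$ are congruent to these gaps modulo $2\pi$, and
\[
\beta_{j+1}-\beta_j>\alpha_-(s_{j+1})-\alpha_+(s_j)\ge\Big(\nu(s_j)-\frac\pi2\Big)-\Big(\nu(s_j)+\frac\pi2\Big)=-\pi .
\]
So each difference is at least the corresponding gap. Both triples sum to $2\pi$, and therefore $\beta_j=\varphi(s_j)$ for all $j$.

\emph{Step 2: the sectors.}
By Lemma~\ref{lem:guide}(i), there is a guide with $\alpha=\varphi$ near each $s_j$. For small $\delta>0$, partition $\T$ into the sets
\[
I_j=\{s:\varphi(s)\in(\beta_j-\delta,\beta_j+\delta)\},\qquad
A_j=\{s:\varphi(s)\in[\beta_j+\delta,\beta_{j+1}-\delta]\},
\]
with angles read modulo $2\pi$. By Step~1 and compactness, $I_j$ is a short interval around $s_j$ on which $\alpha=\varphi$ and $\varphi'>0$. The set $A_j$ is a compact subset of $(s_j,s_{j+1})$.

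The guide turns by less than $\pi$ on $[s_j,s_{j+1}]$. Lemma~\ref{lem:sector} gives a smooth strongly convex $F_j$ with $TF_j=0$ on this arc. The compact sets $x(A_j)$ are disjoint, so there is a smooth $G$ on $\R^2$ that equals $F_j$ near $x(A_j)$ for each $j$. The function $G$ need not be convex.

\emph{Step 3: a cone centered at the hub.}
Let $b\ge0$ be a smooth even function that is positive exactly on $(-\delta,\delta)$. Let $\rho$ be the $2\pi$-periodization of $\sum_jc_jb(\,\cdot-\beta_j)$. By~\eqref{eq:balance}, $\int_0^{2\pi}\rho(a)e(a)\,da=0$. Hence
\[
h(a)=\int_0^a\sin(a-u)\rho(u)\,du
\]
is a $2\pi$-periodic solution of $h''+h=\rho$. Define $H(re(a))=rh(a)$, which is smooth away from the origin. Its gradient is $h(a)e(a)+h'(a)e(a)^\perp$. It follows that
\begin{align}
D_H\big(re(a)\Vert r'e(a')\big)&=r\int_{a'}^a\sin(a-u)\rho(u)\,du\ge0\qquad(|a-a'|\le\pi),\label{eq:DH}\\
\frac d{ds}\nabla H(x(s))&=\mu(s)\tau(s),\qquad\mu=\rho(\varphi)\varphi'.\label{eq:gradH}
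\end{align}
For~\eqref{eq:gradH} we used $\alpha=\varphi$ on the $I_j$. The function $\mu$ is positive on the $I_j$ and zero on the $A_j$.

Put $f=\Lambda H+G$. We show that $f$ has the right boundary data when $\Lambda$ is large.

\emph{Step 4: strict convexity along the boundary.}
For a function $F$ that is smooth near $\partial C$, the quotient
\[
Q_F(s,t)=\frac{D_F(x(s)\Vert x(t))}{|x(s)-x(t)|^2}
\]
extends continuously to $\T^2$, with diagonal values $\frac12\ip{\nabla^2F\,x'}{x'}$. By~\eqref{eq:DH}, $Q_H\ge0$.

We claim that $Q_H(s,t)=0$ only if $s$ and $t$ lie in the same $A_j$. On the diagonal this follows from~\eqref{eq:gradH}. If $x(s)$ and $x(t)$ have different polar directions, then~\eqref{eq:DH} vanishes only when $\rho$ vanishes on an arc joining these directions, which gives the claim. If they are distinct points with the same direction, the claim holds because $\varphi$ is injective on each $I_j$.

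On $A_j\times A_j$ we have $Q_G=Q_{F_j}>0$. So $Q_H$ has a positive lower bound on the compact set $\{Q_G\le0\}$. Consequently
\begin{equation}\label{eq:Q}
Q_f=\Lambda Q_H+Q_G>0\quad\text{on $\T^2$ for all large }\Lambda .
\end{equation}

\emph{Step 5: convexity of the image curve.}
The closed curve $\nabla f(x(s))$ has velocity
\[
g=\Lambda\mu\tau+\nabla^2G\,x' .
\]
Take an open neighborhood $U_j\subset(s_j,s_{j+1})$ of $A_j$ on which $\nabla^2G\,x'=\nabla^2F_j\,x'$. This vector is orthogonal to $n$ and has positive inner product with $x'$, so it is a positive multiple of $\tau$. Thus $g$ is a positive multiple of $\tau$ on $U_j$, and there $\det(g,g')=|g|^2\alpha'>0$.

On the compact complement of $\bigcup_jU_j$, the function $\mu$ has a positive lower bound. Moreover $g/\Lambda\to\mu\tau$ in $C^1$, and $\det(\mu\tau,(\mu\tau)')=\mu^2\alpha'$. For large $\Lambda$ we conclude that
\[
\ip g\tau>0\quad\text{and}\quad\det(g,g')>0\qquad\text{on all of }\T .
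\]
The curve is therefore regular and positively curved. Its turning number equals that of $\tau$, which is one. Such a curve is simple and bounds a convex domain $K$.

\emph{Step 6: extension.}
Let $\sigma$ be the signed distance to $\partial C$. Adding $\Lambda'\sigma^2$ to $f$ changes neither $f$ nor $\nabla f$ on $\partial C$, and it adds $2\Lambda'e(\nu)e(\nu)^\top$ to the Hessian there. By~\eqref{eq:Q}, the Hessian is already positive in the tangent direction. So it becomes positive definite on $\partial C$ for large $\Lambda'$.

Together with~\eqref{eq:Q}, this verifies the hypotheses of Lemma~\ref{lem:ext} for $M=\partial C$. Let $\Phi$ be the resulting smooth strongly convex function. Its gradient is a diffeomorphism of $\R^2$ that sends $\partial C$ onto $\partial K$. Hence $\nabla\Phi(C)=K$.
\end{proof}

\section{Operational Playbook (Synopsis)}
\textbf{Measure the turning.} If $\omega\le\pi/2$, a loss with no nonconvexity penalty exists. If $\omega\ge\pi$, no regular potential provides one.

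\textbf{Find a witness.} Between these values, exactly one of two witnesses exists. A hub with its two or three exits proves alignability, and a single point without an exit disproves it.

\textbf{Construct or relax.} Given a hub, Section~\ref{sec:proofs} produces the potential. Given a point without even a weak exit, the constraint itself has to be relaxed or redesigned.

\section{Discussion and Limitations}
The aligned loss elicits the same ideal forecast as any other Bregman loss, but it measures regret in its own units and may rank feasible forecasts differently. We give no upper bound on the conditioning of the constructed Hessian.

For Legendre potentials that are not regular, we have not decided the equality cases of Theorem~\ref{thm:main}. We also do not characterize sets of intrinsic dimension three or more, or pairs of sets that share an aligning potential. Proposition~\ref{prop:star} gives only a sufficient condition in those cases.

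\section{Conclusion}
A smooth planar constraint can be made mirror-convex by a regular potential exactly when its boundary turns backward by less than $\pi$ and it has a hub. The same test, applied to linear images, settles all smooth two-parameter families. Choosing the loss removes the nonconvexity penalty for every domain with $\omega\le\pi/2$, yet it can fail for domains arbitrarily close to a disk.

\paragraph{Keywords.} Bregman projection; mirror convexity; Legendre potential; Pythagorean inequality; close-to-convex domain; optimal transport.

\end{document}
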